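\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}

\newcommand{\LTLf}{LTL$_f$\xspace}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Act}{\mathit{Act}}
\newcommand{\React}{\mathit{React}}
\newcommand{\Play}{\mathtt{Play}}
\newcommand{\Wa}{W_{adv}}
\newcommand{\Wc}{W_{coop}}
\newcommand{\ka}{\kappa_{adv}}
\newcommand{\kc}{\kappa_{coop}}
\newcommand{\Sag}{S^{ag}_{err}}
\newcommand{\Senv}{S^{env}_{err}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{A Simple Correctness Proof for \LTLf Best-Effort Synthesis\\ in Nondeterministic Planning Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the algorithm of De Giacomo, Parretti and Zhu for best-effort synthesis in fully observable nondeterministic domains, with goals in Linear Temporal Logic on Finite Traces (\LTLf). The algorithm merges an adversarial and a cooperative strategy. We give a short, self-contained proof that the result is not strictly dominated. The proof covers every choice of the two uniform positional strategies, provided that action preconditions are also respected at goal states. It rests on one observation: for each finite history that enters the agent's winning region for the first time, some environment allows no other way in. Correctness then reduces to an inclusion between sets of finite histories. Neither values of histories nor a characterization of best-effort strategies is needed.
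\end{abstract}

\section{Introduction}

Planning for an \LTLf goal~\cite{DV13,DV15} in a fully observable nondeterministic (FOND) domain asks for a strategy that achieves the goal however the environment reacts~\cite{DR18}. When there is none, the agent can still refuse to use a strategy if another one succeeds against a strictly larger set of environments. The strategies that remain are called \emph{admissible} in games on graphs~\cite{Ber07,Fae08} and \emph{best-effort} in synthesis~\cite{ADR21}. Building on~\cite{ADR21}, De Giacomo, Parretti and Zhu~\cite{DPZ23} compute them in planning domains by solving two reachability games and merging the solutions. Their main theorem~\cite[Theorem~4]{DPZ23} says that the merged strategy is best-effort. The recent planner of Aminof, Nguyen and Rubin~\cite{ANR26} uses the same merge, and refers to~\cite{ADR21} for its correctness.

The proof in~\cite{DPZ23} follows an approach that goes back to Berwanger~\cite{Ber07}. It assigns one of three values to each strategy at each history, and characterizes best-effort strategies as those of maximal value (Theorem~2 there). It then translates the domain into safety-reachability games (Theorem~5), turns these into reachability games (Lemma~1), and checks that the merged strategy has maximal values (Theorem~6).

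The shortest earlier arguments we know of, and the closest to ours, are those of Faella~\cite[Theorem~2]{Fae08} and of Brenguier et al.~\cite[Lemma~6]{BPRS16}. They assume a strategy that is suitably optimal after every history consistent with it, a property that must be verified separately for the output of an algorithm. Given a competitor, they locate a history where the two strategies part. There they splice an environment strategy that helps the first with one that defeats the second.

The idea of helping on one branch and obstructing on another is theirs, and it resembles the trigger strategies of repeated games. We observe that, for \LTLf goals, the help is needed only along a finite path that ends on arrival in the winning region. We call such a path an \emph{entry}. Our contributions are:
\begin{itemize}
\item An Isolation Lemma: each entry is the only entry allowed by some environment. This environment depends on no agent strategy, and it is verified by inspecting a single move.
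\item A proof of~\cite[Theorem~4]{DPZ23} by three short implications about sets of entries. It applies to any uniform positional solutions of the two games, with applicable actions chosen at goal states. It needs no notion of optimality after a history and no splicing of environment strategies.
\end{itemize}
The simplification exploits the fact that an \LTLf goal is achieved in finite time. We do not reprove the characterizations in~\cite{Ber07,Fae08,BPRS16,DPZ23}, some of which cover much more general objectives.

\medskip
\noindent\textbf{Running Example.}
A robot needs a tool to finish a repair. At each step it asks one of two workers for it, by the action $\mathit{ask}_1$ or $\mathit{ask}_2$, and the reaction is $\mathit{yes}$ or $\mathit{no}$. After $\mathit{no}$ the state is unchanged. After $\mathit{yes}$ the robot has the tool and can finish on its own. The workers may refuse forever, so no strategy guarantees success. We will see why always asking the first worker is best-effort, although trying the second one may look like an improvement.

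\section{Preliminaries}

\noindent\textbf{Traces.}
A \emph{trace} over a finite set of propositions $\F$ is a nonempty, finite or infinite sequence of elements of $2^\F$. A prefix of a sequence is \emph{proper} if it is not the whole sequence.

\medskip
\noindent\textbf{\LTLf and Automata.}
\LTLf formulas are built from propositions with the Boolean connectives and the operators \emph{Next} and \emph{Until}, and are evaluated on finite traces. We need only one fact about them~\cite{DV13,DV15}. From a formula $\varphi$ over $\F$ one can construct a deterministic finite automaton (DFA) $(2^\F,Q,q_0,\varrho,R_\varphi)$, with $|Q|$ at most doubly exponential in $|\varphi|$, that accepts a finite trace iff it satisfies $\varphi$. Here $\varrho$ is the transition function and $R_\varphi$ is the set of final states.

\section{Framework}

We recall the setting of~\cite{DPZ23}. For convenience, our histories and plays list the moves made, from which the states can be recovered.

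\subsection{Planning Domains}\label{sec:domains}

A \emph{nondeterministic planning domain} $\D=(2^\F,s_0,\Act,\React,\alpha,\beta,\delta)$ has states $2^\F$, an initial state $s_0$, and finite sets of actions $\Act$ and reactions $\React$. Each state $s$ has a nonempty set $\alpha(s)$ of \emph{applicable} actions, and each $a\in\alpha(s)$ has a nonempty set $\beta(s,a)$ of \emph{legal} reactions. A move $(a,r)$ is \emph{legal} at $s$ if $a\in\alpha(s)$ and $r\in\beta(s,a)$, and it then leads to the state $\delta(s,a,r)$. For given $s$ and $a$, distinct legal reactions lead to distinct states.

A \emph{history} is a finite, possibly empty sequence $h=(a_0,r_0)\cdots(a_{n-1},r_{n-1})$ in which each $(a_i,r_i)$ is legal at $s_i$, where $s_{i+1}=\delta(s_i,a_i,r_i)$. Its \emph{trace} is $s_0\cdots s_n$.

An \emph{agent strategy} is a map $\sigma:(2^\F)^+\to\Act$, and an \emph{environment strategy} is a map $\gamma:\Act^+\to\React$. The history $h$ is \emph{consistent with} $\sigma$ if $a_i=\sigma(s_0\cdots s_i)$ for all $i<n$, and with $\gamma$ if $r_i=\gamma(a_0\cdots a_i)$ for all $i<n$. We call $\sigma$ \emph{legal} if $\sigma(s_0\cdots s_n)\in\alpha(s_n)$ for every history. We call $\gamma$ \emph{legal} if $\gamma(a_0\cdots a_{n-1}a)\in\beta(s_n,a)$ for every history consistent with $\gamma$ and every $a\in\alpha(s_n)$.

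To define a legal environment strategy, it suffices to prescribe a legal reaction for each history and each action applicable after it. Indeed, the environment can rebuild the history from the actions and its own earlier answers. Once an inapplicable action has been played, it may answer arbitrarily.

\subsection{Best-Effort Solutions}

Legal strategies $\sigma$ and $\gamma$ generate, move by move, an infinite sequence $\Play(\sigma,\gamma)$. Its finite prefixes are exactly the histories consistent with both. Fix an \LTLf goal $\varphi$ over $\F$. We say that $\sigma$ \emph{wins against} $\gamma$ if the trace of one of these prefixes satisfies $\varphi$. A legal agent strategy that wins against every legal $\gamma$ is a \emph{strong solution}.

\begin{definition}
For legal agent strategies, write $\sigma_1\geq\sigma_2$ ($\sigma_1$ \emph{dominates} $\sigma_2$) if $\sigma_1$ wins against every legal environment strategy against which $\sigma_2$ wins. A legal agent strategy $\sigma$ is a \emph{best-effort solution} for $\varphi$ in $\D$ if it is not strictly dominated, that is, if $\sigma'\geq\sigma$ implies $\sigma\geq\sigma'$ for every legal $\sigma'$.
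\end{definition}

The competitor $\sigma'$ and the environment strategies may use unbounded memory.

\section{Synthesizing Best-Effort Solutions}

We first describe the games and the algorithm of~\cite{DPZ23}, and then give the new proof.

\subsection{DFA Games}\label{sec:games}

A \emph{reachability game} consists of a finite set of states $T$, a total transition function $\partial:T\times\Act\times\React\to T$, and a \emph{target} $X\subseteq T$. A \emph{positional strategy} is a map $\kappa:T\to\Act$. Its \emph{runs} are the infinite paths that go from each state $t$ to $\partial(t,\kappa(t),r)$ for some $r\in\React$. It is \emph{winning} from $t$ if all its runs from $t$ visit $X$, and \emph{cooperatively winning} from $t$ if at least one does. The \emph{(cooperatively) winning region} is the set of states from which some positional strategy is (cooperatively) winning. A strategy is \emph{uniform} if it is so from all states of the region.

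Both regions contain $X$. We use two further elementary facts.
\begin{itemize}
\item[(F1)] \emph{A run of a uniform winning strategy $\kappa$ that starts in the winning region stays there until it visits $X$.} Indeed, if $\kappa$ is winning from $t\notin X$, then it is winning from every $\partial(t,\kappa(t),r)$.
\item[(F2)] \emph{Every state with a path to $X$ is in the cooperatively winning region.} Indeed, a shortest such path repeats no state, so some positional strategy follows it.
\end{itemize}

\subsection{Synthesis Technique}

The arena $\T$ runs the domain and the DFA of $\varphi$ together, and records violated preconditions. Its states are $(2^\F\cup\{s^{ag}_{err},s^{env}_{err}\})\times Q$, and it starts at $t_0=(s_0,\varrho(q_0,s_0))$. The \emph{error states}, those in $\Sag=\{s^{ag}_{err}\}\times Q$ and $\Senv=\{s^{env}_{err}\}\times Q$, are sinks. For $s\in2^\F$,
\[
\partial((s,q),a,r)=
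\begin{cases}
(s',\varrho(q,s')) & \text{if $(a,r)$ is legal at $s$, where } s'=\delta(s,a,r),\\
(s^{ag}_{err},q) & \text{if } a\notin\alpha(s),\\
(s^{env}_{err},q) & \text{if } a\in\alpha(s) \text{ and } r\notin\beta(s,a).
\end{cases}
\]
The \emph{goal states} are $G=2^\F\times R_\varphi$. A history \emph{ends} at the arena state to which its moves lead from $t_0$. If its trace is $s_0\cdots s_n$, this state is $(s_n,q)$, where $q$ is the DFA state after reading $s_0\cdots s_n$. Hence a history ends in $G$ iff its trace satisfies $\varphi$. With the same notation, a positional strategy $\kappa$ \emph{induces} the agent strategy $\sigma(s_0\cdots s_n)=\kappa(s_n,q)$.\footnote{In~\cite[Definition~4]{DPZ23} the induced strategy is described through sequences of reactions, which gives the same plays. The two targets in Algorithm~1 are written there as $\neg\Sag\cap(\Senv\cup R'_\varphi)$ and $\neg\Sag\cap\neg\Senv\cap R'_\varphi$, where $R'_\varphi$ is the set of arena states whose second component is in $R_\varphi$.}

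\medskip
\noindent\textbf{Algorithm 1}~\cite{DPZ23}\textbf{.} On input $\D$ and $\varphi$:
\begin{enumerate}
\item Build the DFA of $\varphi$ and the arena $\T$.
\item For the target $G\cup\Senv$, compute the winning region $\Wa$ and a uniform winning strategy $\ka$, choosing applicable actions at the states of $G$.
\item For the target $G$, compute the cooperatively winning region $\Wc$ and a uniform cooperatively winning strategy $\kc$.
\item Let $\kappa$ equal $\ka$ on $\Wa$ and $\kc$ on $\Wc\setminus\Wa$. Elsewhere let it choose any applicable action (any action at an error state).
\item Return the strategy $\sigma$ induced by $\kappa$.
\end{enumerate}

The last clause of Step~2 is implicit in~\cite{DPZ23}. A reachability game does not constrain the actions at its target, so without this clause $\sigma$ could become illegal after achieving the goal. The clause loses no generality. If an output obtained without it is legal, then its plays never visit a goal state with an inapplicable choice, and correcting those choices changes no play.

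\begin{theorem}[Correctness; {\cite[Theorem~4]{DPZ23}}]\label{thm:main}
For every nondeterministic planning domain $\D$, every \LTLf goal $\varphi$, and all choices allowed in Steps 2--4, Algorithm~1 returns a best-effort solution for $\varphi$ in $\D$.
\end{theorem}

\subsection{Correctness}

Fix $\ka$, $\kc$, $\kappa$ and $\sigma$ as in Algorithm~1. We compare strategies by the ways in which they can arrive in $\Wa$.

\begin{definition}
An \emph{entry} is a history that ends in $\Wa$ and has no proper prefix that ends in $\Wa$. For an agent strategy $\sigma'$, let $E(\sigma')$ be the set of entries consistent with $\sigma'$.
\end{definition}

Since $G\subseteq\Wa$, \emph{every play won by the agent begins with an entry}, whichever strategy it uses. The first lemma collects all that we need from the two games.

\begin{lemma}\label{lem:games}\leavevmode
\begin{itemize}
\item[(a)] The strategy $\sigma$ is legal, and it wins each of its plays that begins with an entry.
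\item[(b)] After a history that ends outside $\Wa$, every applicable action has a legal reaction that leads outside $\Wa$.
\item[(c)] If a proper prefix $h$ of an entry is consistent with $\sigma$, then $h$ is a proper prefix of an entry in $E(\sigma)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $t$ be a non-error state. If $t\in G$ or $t\notin\Wa\cup\Wc$, then $\kappa(t)$ is applicable by Step~2 or~4. Otherwise $t$ is in neither target, and $\kappa(t)$ starts a run that reaches one of them. So it is applicable, since an inapplicable action leads to a sink in $\Sag$. Hence $\sigma$ is legal. From a non-error state of $\Wa$, by (F1), $\kappa$ follows $\ka$ until $G\cup\Senv$ is reached. Against legal reactions no error state occurs, so $G$ is reached.

(b) Let the history end at $t\notin\Wa$, and let $a$ be applicable. Suppose that $\partial(t,a,r)\in\Wa$ for all $r\in\React$. Then $\ka$, with its value at $t$ changed to $a$, is winning from $t$, because by (F1) its runs reach the target without returning to $t$. This contradicts $t\notin\Wa$. So some reaction leads outside $\Wa$, and it is legal because $\Senv\subseteq\Wa$.

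(c) Let $h$ end at $t$. There is a path from $t$ to $G$: complete the entry, then play $\kappa$ against legal reactions as in (a). By (F2), $t\in\Wc$, so $\kc$ also follows some path from $t$ to $G$. The moves of this path are legal because error states are sinks, and its states are in $\Wc$ by (F2). Cut it at its first state in $\Wa$, which is not $t$. Before that state $\kappa$ agrees with $\kc$, so appending these moves to $h$ gives an entry in $E(\sigma)$.
\end{proof}

Next we show that the environment can close all entries but one.

\begin{lemma}[Isolation]\label{lem:iso}
For every entry $w$ there is a legal environment strategy $\gamma_w$ such that $w$ is the only entry consistent with $\gamma_w$.
\end{lemma}

\begin{proof}
After a history $h$ and an applicable action $a$, let $\gamma_w$ answer $r$ if $h\,(a,r)$ is a prefix of $w$. If there is no such $r$, let it answer with a legal reaction, chosen by Lemma~\ref{lem:games}(b) when $h$ ends outside $\Wa$. Then $w$ is consistent with $\gamma_w$.

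Let $v$ be an entry consistent with $\gamma_w$. Its last move, if it has one, crosses into $\Wa$, and only the first rule allows this. So $v$ is a prefix of $w$. Both are entries, so $v=w$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:games}(a), $\sigma$ is legal. For every legal agent strategy $\sigma'$ we show
\[
\sigma'\geq\sigma
\ \overset{(1)}{\Longrightarrow}\ E(\sigma)\subseteq E(\sigma')
\ \overset{(2)}{\Longrightarrow}\ E(\sigma')\subseteq E(\sigma)
\ \overset{(3)}{\Longrightarrow}\ \sigma\geq\sigma'.
\]

(1) Let $w\in E(\sigma)$. Then $\Play(\sigma,\gamma_w)$ begins with $w$, so $\sigma$ wins against $\gamma_w$ by Lemma~\ref{lem:games}(a). Hence $\sigma'$ does too, and $\Play(\sigma',\gamma_w)$ begins with an entry. By Lemma~\ref{lem:iso} this entry is $w$, so $w\in E(\sigma')$.

(2) Let $w\in E(\sigma')$, and let $h$ be its longest prefix consistent with $\sigma$. If $h\neq w$, then by Lemma~\ref{lem:games}(c) $h$ is a proper prefix of some $v\in E(\sigma)\subseteq E(\sigma')$. As $v$ is consistent with both strategies, they choose the same action after $h$. So the next prefix of $w$ is also consistent with $\sigma$, a contradiction. Hence $w=h\in E(\sigma)$.

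(3) If $\sigma'$ wins against a legal $\gamma$, then $\Play(\sigma',\gamma)$ begins with some $w\in E(\sigma')\subseteq E(\sigma)$. Being consistent with $\sigma$ and $\gamma$, the entry $w$ also begins $\Play(\sigma,\gamma)$. By Lemma~\ref{lem:games}(a), $\sigma$ wins against $\gamma$.
\end{proof}

\subsection{Computational Complexity}

For completeness, we recall how existence and the complexity bounds follow; these arguments are standard. Each region is computed from its target by repeatedly adding a state that has an action for which all reactions (for $\Wa$) or some reaction (for $\Wc$) lead to states already added. Recording these actions gives uniform strategies, in time polynomial in the size of the arena~\cite{CPRT03,GTW02}. So Algorithm~1 can always be executed, and by Theorem~\ref{thm:main} a best-effort solution always exists. The separate limit construction of~\cite[Theorem~3]{DPZ23} is not needed.

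The arena has $(2^{|\F|}+2)\,|Q|$ states. Assume, as usual for planning domains, that $\alpha$, $\beta$ and $\delta$ can be tabulated in time exponential in the size of the domain. Then the running time is exponential in the domain and doubly exponential in the goal, which are the upper bounds of~\cite[Theorem~7]{DPZ23}.

The algorithm also decides whether a strong solution exists. If $t_0\in\Wa$, the empty history is an entry and $\sigma$ is strong by Lemma~\ref{lem:games}(a). Otherwise the reactions of Lemma~\ref{lem:games}(b) keep every play outside $\Wa$. This decision problem is EXPTIME-hard in the domain and 2EXPTIME-hard in the goal~\cite{DR18}. The lower bounds in~\cite{DPZ23} are inherited from such known results, and we add nothing to them.

\medskip
\noindent\textbf{Running Example (cont.).}
The robot arrives in $\Wa$ when it receives the tool. An entry $w$ is therefore a sequence of refused requests followed by a granted one, and $\gamma_w$ hands over the tool only after exactly those requests. One possible output $\sigma$ of Algorithm~1 asks the first worker until it gets the tool. Its entries are
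\[
w_k=(\mathit{ask}_1,\mathit{no})^k\,(\mathit{ask}_1,\mathit{yes}),\qquad k\geq0.
\]
A strategy that first turns to the second worker after $k$ refusals wins against some environments that defeat $\sigma$. But it gives up the entry $w_k$, so it loses against $\gamma_{w_k}$, where $\sigma$ wins.

\section{Conclusion}

We have proved the correctness of the algorithm of~\cite{DPZ23} directly from the definition of dominance. Because each entry can be isolated, a strategy that dominates the output must keep all of its entries. Because the output keeps an entry available whenever there is one, such a strategy has no room for further entries. The argument uses that every successful play visits the winning region. This can fail for infinite-trace goals such as B\"uchi conditions, for which the more general arguments of~\cite{Ber07,Fae08} remain the appropriate tool.

\begin{thebibliography}{99}

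\bibitem{ADR21}
B.~Aminof, G.~De Giacomo, and S.~Rubin.
Best-effort synthesis: Doing your best is not harder than giving up.
In \emph{IJCAI}, pp.~1766--1772, 2021.

\bibitem{ANR26}
B.~Aminof, T.~K. Nguyen, and S.~Rubin.
FONDANT: Strong and best-effort planning via antichains.
arXiv:2609.35160, 2026.

\bibitem{Ber07}
D.~Berwanger.
Admissibility in infinite games.
In \emph{STACS}, pp.~188--199, 2007.

\bibitem{BPRS16}
R.~Brenguier, G.~A. P\'erez, J.-F. Raskin, and O.~Sankur.
Admissibility in quantitative graph games.
In \emph{FSTTCS}, 2016. Numbering as in arXiv:1611.08677.

\bibitem{CPRT03}
A.~Cimatti, M.~Pistore, M.~Roveri, and P.~Traverso.
Weak, strong, and strong cyclic planning via symbolic model checking.
\emph{Artificial Intelligence}, 147(1--2):35--84, 2003.

\bibitem{DPZ23}
G.~De Giacomo, G.~Parretti, and S.~Zhu.
\LTLf best-effort synthesis in nondeterministic planning domains.
In \emph{ECAI}, pp.~533--540, 2023. arXiv:2308.15188.

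\bibitem{DR18}
G.~De Giacomo and S.~Rubin.
Automata-theoretic foundations of FOND planning for \LTLf and LDL$_f$ goals.
In \emph{IJCAI}, 2018.

\bibitem{DV13}
G.~De Giacomo and M.~Y. Vardi.
Linear temporal logic and linear dynamic logic on finite traces.
In \emph{IJCAI}, 2013.

\bibitem{DV15}
G.~De Giacomo and M.~Y. Vardi.
Synthesis for LTL and LDL on finite traces.
In \emph{IJCAI}, 2015.

\bibitem{Fae08}
M.~Faella.
Best-effort strategies for losing states.
arXiv:0811.1664, 2008.
See also: Admissible strategies in infinite games over graphs, in \emph{MFCS}, 2009.

\bibitem{GTW02}
E.~Gr\"adel, W.~Thomas, and T.~Wilke, editors.
\emph{Automata, Logics, and Infinite Games}.
LNCS 2500, Springer, 2002.

\end{thebibliography}

\end{document}
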